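# How the Limit of the Husain–Singh Iteration Depends on the Extension of Its Mappings beyond the Feasible Set

Claude

*Autonomous unpublished manuscript*

The viscosity method of Husain and Singh seeks a common solution of finitely many fixed point problems and variational inequalities on a closed convex set $W$. Its iterates can leave $W$, so its mappings have to be extended. We show that the extension can change the limit, even though the iterates approach $W$. For Lipschitz extensions we find the sharp threshold for boundedness and the sharp bound on the asymptotic error, under a restriction on the viscosity term that is automatic when $W$ is bounded or affine. Lipschitz extensions that preserve monotonicity give the intended limit. If the iterates are bounded, the monotone operators of the variational inequalities need only be Hölder continuous with exponent above $1/2$, and the exponent $1/2$ fails. For uniformly $C^1$ extensions, bounded iterates converge to the solution of an explicit oblique variational inequality, provided its operator is strongly monotone. For such extensions and compact $W$, we characterize when the limit is always the intended one.

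## 1. Introduction

In what follows, $H$ is a real Hilbert space, $W\subset H$ is nonempty, closed and convex, $P_W$ is the projection onto $W$, and $d(s)=\|s-P_Ws\|$. We write $\operatorname{Fix}S$ for the set of fixed points of $S$ in $W$. For a mapping $A$ and a closed convex set $D$, $\mathrm{VI}(A,D)$ is the solution set of the problem
$$x\in D,\qquad \langle Ax,z-x\rangle\ge0\quad\forall z\in D.\tag{1}$$

Takahashi and Toyoda [1] and Iiduka and Takahashi [2] approximated points of $\operatorname{Fix}S\cap\mathrm{VI}(F,W)$ by composing $S$ with $P_W(I-\theta F)$. Following Moudafi [3] and Yamada [4], Marino and Xu [5] studied
$$s_{p+1}=a_p\zeta g(s_p)+(I-a_pG)Ss_p,\tag{2}$$
where $S$ is nonexpansive, $g$ is a contraction, $G$ is strongly positive, and all three are defined on $H$. The limit is the fixed point selected by the variational inequality for $B=G-\zeta g$.

Husain and Singh [6] combined these ideas. For nonexpansive $S_l:W\to W$, inverse strongly monotone $F_l:W\to H$ ($1\le l\le M$) and a contraction $g:W\to W$, they proposed
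$$\begin{aligned}t_{p,0}&=s_p,\qquad t_{p,l}=b_{p,l}S_ls_p+(1-b_{p,l})t_{p,l-1},\\ s_{p+1}&=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]P_W(t_{p,l}-\theta_lF_lt_{p,l}).\end{aligned}\tag{3}$$
The intended limit is the point $t\in\mathrm{VI}(B,\mathcal F)$, where $\mathcal F$ is the set of common solutions.

The last line of (3) is not a convex combination of points of $W$. If $W$ is the probability simplex, $s_1\in W$, $G=I$ and $\zeta\ne1$, then already $s_2\notin W$, and $S_ls_2$ is undefined. One can add a projection, as in [7]. To run (3) as it stands, one must evaluate the formulas for the mappings at points where nothing has been assumed about them. We ask: *does the limit depend on these values, and which extensions give the intended limit?*

The usual stability argument [8] tolerates errors that are summable or $o(a_p)$. Here $d(s_p)$ can have exactly the order $a_p$, so that argument does not apply. In fact, two affine formulas for one permutation of the simplex lead to different limits (Example 13). Our results are as follows.

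1. **Lipschitz extensions** (Theorem 8). Let $\gamma I\le G\le\Gamma I$, let $g$ have contraction constant $\xi$, and let the projected step be $L$-Lipschitz. Suppose that a number $r$, which measures the outward pull of the viscosity term, is finite. If
$$\mu_L=\frac{\Gamma+\gamma}2-L\,\frac{\Gamma-\gamma}2-\zeta\xi>0,$$
then $\limsup\|s_p-t\|\le r\sqrt{L^2-1}/\mu_L$. Equality can occur, and for $\mu_L\le0$ the iterates can be unbounded.

2. **Monotone extensions** (Theorem 10). If $F_l$ and $I-S_l$ are monotone and Lipschitz on $H$, then $s_p\to t$, however large $L$ is. For bounded iterates, $F_l$ only needs a modulus of continuity $o(\sqrt\tau)$. The modulus $O(\sqrt\tau)$ is not enough.

3. **Smooth extensions** (Theorems 11 and 12). For uniformly $C^1$ extensions, bounded iterates are steered by an explicit operator $\widetilde B$ instead of $B$, and they converge if $\widetilde B$ is strongly monotone. We have $\widetilde B=B$ when $W$ lies in no closed hyperplane. For compact $W$ we give an exact criterion for the intended limit.

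Among related work, Bravo, Cominetti and Pavez-Signé [9] treat infeasible Krasnosel'skii–Mann iterates, for which no particular solution is prescribed. Sulaver [10] shows that vanishing resolvent parameters can displace a viscosity limit; her iterates stay in the domain. The drift that we find is a discrete relative of oblique reflection in the Skorokhod problem [11]. We know of no earlier study of the dependence of a viscosity limit on the extension.

## 2. Preliminaries

The letter $C$ denotes constants that may change from line to line and do not depend on $p$.

**Definition 1.** A mapping $A$ is *monotone*, *$\mu$-strongly monotone*, or *$\epsilon$-inverse strongly monotone* on $D$ if, for all $x,y\in D$, the number $\langle Ax-Ay,x-y\rangle$ is at least $0$, $\mu\|x-y\|^2$, or $\epsilon\|Ax-Ay\|^2$, respectively. Here $\mu,\epsilon>0$. We call $A:H\to H$ *uniformly $C^1$* if it has a Fréchet derivative that is uniformly continuous on bounded sets. In finite dimension this just means $C^1$.

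**Lemma 2** (see [12, Chapter 4] and [13, Chapter III]).

(i) *If $S:W\to W$ is nonexpansive, then $\operatorname{Fix}S$ is closed and convex. If $x_p\in W$, $x_p\rightharpoonup x$ and $x_p-Sx_p\to0$, then $Sx=x$.*

(ii) *If $A$ is continuous and strongly monotone on a nonempty closed convex set $D$, then $\mathrm{VI}(A,D)$ is a singleton.*

(iii) *Let $F$ be $\epsilon$-inverse strongly monotone on $W$, $0<\theta<2\epsilon$, and $R=P_W(I-\theta F)$. Then $I-\theta F$ is nonexpansive on $W$ and $\operatorname{Fix}R=\mathrm{VI}(F,W)$. For $x\in W$ and $z\in\operatorname{Fix}R$,*
$$\|Rx-z\|^2\le\|x-z\|^2-\theta(2\epsilon-\theta)\|Fx-Fz\|^2-\|x-Rx-\theta(Fx-Fz)\|^2.\tag{4}$$

Inequality (4) follows from the firm nonexpansiveness of $P_W$. It shows that $F$ is constant on $\mathrm{VI}(F,W)$. The next lemma is a variant of Xu's lemma [8].

**Lemma 3.** *Let $a_p>0$, $a_p\to0$, $\sum a_p=\infty$ and $0\le\bar c<1$. If $d_p\ge0$ and*
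$$d_{p+1}\le\bar cd_p+Ca_p,\tag{5}$$
*then $d_p\to0$ and $\sum_{p\le n}d_p=O(\sum_{p\le n}a_p)$. If, moreover, real numbers $u_p$ satisfy $u_{p+1}\le(1-\mu a_p)u_p+o(a_p+d_p)$ with $\mu>0$, then $\limsup u_p\le0$.*

*Proof.* The first two claims follow by iterating and summing (5). Given $\eta>0$, the numbers $v_p=u_p+\eta d_p$ satisfy $v_{p+1}\le(1-\mu a_p)v_p+\eta(C+1)a_p$ for large $p$. Hence $\limsup u_p\le\limsup v_p\le\eta(C+1)/\mu$. Let $\eta\to0$. ∎

Our first tool is the Pasch–Hausdorff envelope [12, Chapter 12] of the distance from a point of $W$.

**Lemma 4.** *Let $t\in W$, $L\ge1$, $\kappa=\sqrt{L^2-1}$, and*
$$\rho(s)=\inf_{w\in W}\big(L\|s-w\|+\|w-t\|\big).$$
*Then $\rho$ is convex and $L$-Lipschitz, and*
$$\|s-t\|\le\rho(s)\le\|s-t\|+\kappa\,d(s).\tag{6}$$
*If $T$ is $L$-Lipschitz on $H$, nonexpansive on $W$, and $Tt=t$, then $\|Ts-t\|\le\rho(s)$.*

*Proof.* The expression under the infimum is jointly convex in $(s,w)$ and $L$-Lipschitz in $s$, which gives the first claim. The lower bound and the last claim follow from the triangle inequality.

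For the upper bound, the choice $w=t$ gives $\rho(s)\le L\|s-t\|\le(1+\kappa^2)\|s-t\|$. This suffices if $\kappa\|s-t\|\le d(s)$. Otherwise put $\tau=d(s)/\kappa$, take $m\in[s,t]$ with $\|s-m\|=\tau$, and let $w=P_Wm$, $x=P_Ws$. Since $\langle x-w,m-w\rangle\le0$,
$$\begin{aligned}\|s-w\|^2&=\tau^2+2\langle s-w,m-w\rangle-\|m-w\|^2\\&\le\tau^2+2\langle s-x,m-w\rangle-\|m-w\|^2\le\tau^2+d(s)^2=L^2\tau^2.\end{aligned}$$
Also $\|w-t\|\le\|m-t\|=\|s-t\|-\tau$. Thus $\rho(s)\le\|s-t\|+(L^2-1)\tau$, which is (6). ∎

Our second tool shows that monotonicity carries inverse strong monotonicity slightly beyond $W$. As in Minty's argument, we test at an intermediate point of a segment.

**Lemma 5.** *Let $A$ be monotone on $H$ and $\epsilon$-inverse strongly monotone on $W$, and let $0<\theta\le\bar\theta<2\epsilon$. For $s\in H$ and $z\in W$, put $\omega=d(s)+\|As-AP_Ws\|$. Then*
$$\|(I-\theta A)s-(I-\theta A)z\|^2\le\|s-z\|^2+C\omega^2+C\big(\omega\,d(s)\,\|s-z\|\big)^{2/3},\tag{7}$$
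*where $C$ depends only on $\epsilon$ and $\bar\theta$.*

*Proof.* We may assume $d=d(s)>0$. Put
$$x=P_Ws,\quad n=s-x,\quad v=x-z,\quad e=As-Ax,\quad k=Ax-Az,\quad \nu=\|s-z\|.$$
Then $\nu\ge\max\{d,\|v\|\}$. The left side of (7) equals $\nu^2+\theta X$, where $X=\theta\|e+k\|^2-2\langle e+k,n+v\rangle$. Fix $\theta'\in(\bar\theta,2\epsilon)$. By Young's inequality,
$$X\le\theta'\|k\|^2-2\langle e+k,v\rangle+C\omega^2.\tag{8}$$
Since $\langle k,v\rangle\ge\epsilon\|k\|^2$, this gives $X\le-(2-\theta'/\epsilon)\langle k,v\rangle+2\nu\omega+C\omega^2$. So either $X\le C\omega^2$, and we are done, or $\langle k,v\rangle\le C\nu\omega$.

In the second case let $0<\lambda\le1$, $w=x-\lambda v\in W$, $f=Ax-Aw$ and $h=Aw-Az$. Then $k=f+h$, $\epsilon\|f\|^2\le\lambda\langle f,v\rangle$ and $\epsilon\|h\|^2\le\langle h,v\rangle$. Consequently
$$\epsilon\|f\|^2\le\lambda\langle k,v\rangle\le C\lambda\nu\omega,\qquad \theta'\|k\|^2\le2\epsilon\|h\|^2+C\|f\|^2\le2\langle h,v\rangle+C\|f\|^2.$$
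Monotonicity at $s$ and $w$ gives $\langle e+f,n+\lambda v\rangle\ge0$. Hence
$$-2\langle e+f,v\rangle\le2\|e+f\|\,d/\lambda\le\|e+f\|^2+d^2/\lambda^2.$$
Substituting in (8), we get $X\le C(\omega^2+\lambda\nu\omega)+d^2/\lambda^2$. Take $\lambda=(d^2/(\nu\omega))^{1/3}\le1$. ∎

## 3. Main Results

**Algorithm 6.** Let $S_l,F_l:H\to H$ ($1\le l\le M$) be uniformly continuous on bounded sets, and let $g:H\to H$ be Lipschitz. Assume the following.

(a) $S_l(W)\subset W$ and $S_l$ is nonexpansive on $W$. The mapping $F_l$ is $\epsilon_l$-inverse strongly monotone on $W$, and $0<\theta_l<2\epsilon_l$. The set $\mathcal F=\bigcap_l(\operatorname{Fix}S_l\cap\mathrm{VI}(F_l,W))$ is nonempty.

(b) $g(W)\subset W$ and $g$ is $\xi$-Lipschitz on $W$, with $0\le\xi<1$. The operator $G$ is self-adjoint, $\gamma I\le G\le\Gamma I$, $\zeta>0$, and $\mu:=\gamma-\zeta\xi>0$.

(c) $a_p\in(0,1)$, $a_p\to0$ and $\sum a_p=\infty$. Also $b_{p,l}\in(0,1)$, $b_{p,l}\to b_l\in(0,1)$, and $0\le c_p\le\bar c<1$.

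Fix $\delta_l>0$ with $\sum_l\delta_l=1$. Put $U_{p,0}=I$ and
$$U_{p,l}=b_{p,l}S_l+(1-b_{p,l})U_{p,l-1},\qquad R_l=P_W(I-\theta_lF_l),\qquad T_p=\sum_l\delta_lR_lU_{p,l}.$$
Starting from $s_1\in H$, define
$$y_p=T_ps_p,\qquad s_{p+1}=a_p\zeta g(s_p)+c_ps_p+[(1-c_p)I-a_pG]y_p.\tag{9}$$

The index $l$ in the last line of (3) is left unspecified in [6]. We average over it so that every $F_l$ is used. For $M=1$ the two schemes coincide.

We keep the assumptions of Algorithm 6 from now on. The operator $B=G-\zeta g$ is $\mu$-strongly monotone on $W$, so $\mathrm{VI}(B,\mathcal F)=\{t\}$. The point $t$ depends only on the restrictions of $S_l,F_l,g$ to $W$, not on their values outside $W$.

Let $U_l$ and $T$ be defined like $U_{p,l}$ and $T_p$, with the limiting weights $b_l$. Put $x_p=P_Ws_p$, $d_p=d(s_p)$ and $h_p=\zeta g(s_p)-Gy_p$. Since $y_p\in W$ and $d$ is convex,
$$s_{p+1}=c_ps_p+(1-c_p)y_p+a_ph_p,\qquad d_{p+1}\le\bar cd_p+a_p\|h_p\|.\tag{10}$$
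For $x\in W$ let
$$\operatorname{res}(x)=\sum_l\big(\|x-S_lx\|+\|x-R_lx\|+\|F_lx-F_lt\|\big).$$
We first show that bounded iterates are approximate common solutions, whatever the extension.

**Lemma 7.** *If $W$ is bounded, so is $\{s_p\}$. Whenever $\{s_p\}$ is bounded, (5) holds, the quantities $d_p$, $\operatorname{res}(x_p)$, $y_p-x_p$ and $x_{p+1}-x_p$ tend to $0$, and all weak cluster points of $\{s_p\}$ lie in $\mathcal F$. In that case, for $z\in\mathcal F$,*
$$\|s_{p+1}-z\|^2\le c_p\|s_p-z\|^2+(1-c_p)\|y_p-z\|^2-2a_p\langle Bx_p,x_p-z\rangle+o(a_p).\tag{11}$$

*Proof.* If $W$ is bounded, then $\|h_p\|\le C(1+d_p)$, and (10) shows that $\{d_p\}$ is bounded.

Now let $\{s_p\}$ be bounded. Then $\{h_p\}$ is bounded, so (5) holds and $d_p\to0$. By uniform continuity,
$$y_p=Tx_p+o(1),\qquad x_{p+1}=c_px_p+(1-c_p)Tx_p+o(1).$$

We can write $U_l=\beta_{l,0}I+\sum_{i=1}^l\beta_{l,i}S_i$, with positive weights of sum $1$. Hence, for $x\in W$,
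$$\|U_lx-t\|^2\le\|x-t\|^2-\sum_{i=1}^l\beta_{l,0}\beta_{l,i}\|x-S_ix\|^2.$$
Apply (4) at $U_lx\in W$. Since $R_l$ and $F_l$ are Lipschitz on $W$ and $\|x-U_lx\|\le\sum_{i\le l}\|x-S_ix\|$, we obtain a constant $\sigma>0$ such that
$$\|Tx-t\|^2\le\|x-t\|^2-\sigma\operatorname{res}(x)^2,\qquad\|x-Tx\|\le\operatorname{res}(x)\qquad(x\in W).\tag{12}$$

Fix $k$. Let $w_0=x_p$ and $w_{j+1}=c_{p+j}w_j+(1-c_{p+j})Tw_j$. As $T$ is nonexpansive on $W$,
$$\|w_{j+1}-Tw_{j+1}\|\le\|w_{j+1}-Tw_j\|+\|w_j-w_{j+1}\|=\|w_j-Tw_j\|.$$
By (12), $\sigma(1-\bar c)\sum_j\|w_j-Tw_j\|^2\le\|x_p-t\|^2$. Thus $\|w_k-Tw_k\|^2\le C/k$, with $C$ independent of $k$ and $p$. For fixed $k$ we have $w_k-x_{p+k}\to0$ as $p\to\infty$. Therefore $\limsup\|x_p-Tx_p\|^2\le C/k$ for every $k$.

So $x_p-Tx_p\to0$, and the remaining limits follow from (12) and the formulas for $y_p$ and $x_{p+1}$. Lemma 2(i) gives the claim on cluster points. Finally, (11) follows from (10), the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, and $h_p=-Bx_p+o(1)$. ∎

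For Lipschitz extensions we use the notation
$$\bar\gamma=\frac{\Gamma+\gamma}2,\quad\Delta=\frac{\Gamma-\gamma}2,\quad q(x)=t+\frac{\zeta g(x)-Gt}{\bar\gamma},\quad r=\bar\gamma\sup_{x\in W}d(q(x)).$$

**Theorem 8.** *Let $T_p$ be $L$-Lipschitz on $H$ for all large $p$, where $L\ge1$. Suppose that $r<\infty$ and $\mu_L=\bar\gamma-L\Delta-\zeta\xi>0$. Then $\{s_p\}$ is bounded and*
$$\limsup_{p\to\infty}\|s_p-t\|\le\frac{r\sqrt{L^2-1}}{\mu_L}.\tag{13}$$

*Proof.* Take $\rho$ and $\kappa$ from Lemma 4, and let $\rho_p=\rho(s_p)$. We consider only large $p$. Then $\|s_p-t\|$, $\|x_p-t\|$ and $\|y_p-t\|$ are at most $\rho_p$, and $\lambda_p:=a_p\bar\gamma/(1-c_p)\le1/2$. With $w_p=(1-\lambda_p)y_p+\lambda_pq(x_p)$, equation (9) becomes
$$s_{p+1}=c_ps_p+(1-c_p)w_p-a_p(G-\bar\gamma I)(y_p-t)+a_p\zeta\big(g(s_p)-g(x_p)\big).$$
We have $\|G-\bar\gamma I\|\le\Delta$ and $d(w_p)\le\lambda_pr/\bar\gamma$. Moreover,
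$$\|w_p-t\|\le A_p+\frac{\lambda_p\zeta\xi}{\bar\gamma}\rho_p,\qquad\text{where}\quad A_p=\Big\|(1-\lambda_p)(y_p-t)-\frac{\lambda_p}{\bar\gamma}Bt\Big\|.$$
The convexity and Lipschitz continuity of $\rho$, together with (6) at $w_p$, give
$$\rho_{p+1}\le c_p\rho_p+(1-c_p)A_p+a_p\big[(L\Delta+\zeta\xi)\rho_p+\kappa r+Cd_p\big].\tag{14}$$

First we prove boundedness. Estimating $A_p$ by the triangle inequality and using (10), we get
$$\rho_{p+1}\le(1-\mu_La_p)\rho_p+Ca_p(1+d_p),\qquad d_{p+1}\le\bar cd_p+C_1a_p(1+\rho_p)$$
for some $C_1>0$. Thus $\Psi_p=\rho_p+\mu_Ld_p/(2C_1)$ eventually satisfies $\Psi_{p+1}\le(1-\mu_La_p/2)\Psi_p+Ca_p$. So $\{s_p\}$ is bounded.

Next fix $\Lambda>\kappa r/\mu_L$ and let $\hat\rho_p=\max\{\rho_p,\Lambda\}$. Lemma 7 and the definition of $t$ give $\liminf\langle Bt,y_p-t\rangle\ge0$. Hence $A_p^2\le(1-\lambda_p)^2\hat\rho_p^2+o(a_p)$. As $\hat\rho_p\ge\Lambda>0$, it follows that $A_p\le(1-\lambda_p)\hat\rho_p+o(a_p)$. Now (14) yields
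$$\rho_{p+1}\le(1-\mu_La_p)\hat\rho_p+a_p(\kappa r+o(1)).$$
Therefore $\hat\rho_{p+1}-\Lambda\le(1-\mu_La_p)(\hat\rho_p-\Lambda)$ for large $p$, and $\hat\rho_p\to\Lambda$. Letting $\Lambda\downarrow\kappa r/\mu_L$ proves (13). ∎

**Remark 9.** The number $r$ is finite if $g(W)$ is bounded. If $\zeta\le\bar\gamma$, or if $W$ is affine, then $t+(\zeta/\bar\gamma)(g(x)-t)\in W$ for $x\in W$, and so $r\le\|Gt-\zeta t\|$. For $L=1$, the condition $\mu_L>0$ is the Marino–Xu condition $\zeta\xi<\gamma$, and (13) says that $s_p\to t$. Example 14 shows that both the condition and the bound are sharp for all values of the constants.

Monotonicity removes both the threshold and the error.

**Theorem 10.** *Let $F_l$ and $I-S_l$ be monotone on $H$, and let $S_l$ be Lipschitz on $H$, for every $l$. Then $s_p\to t$ strongly in each of the following cases:*

(i) *$\{s_p\}$ is bounded, and on each bounded set every $F_l$ has a modulus of continuity that is $o(\sqrt\tau)$ as $\tau\to0$;*

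(ii) *every $F_l$ is Lipschitz on $H$.*

*Proof.* Put $\nu_p=\|s_p-t\|$ and $t_{p,l}=U_{p,l}s_p$. We have $U_{p,l}=I-\theta A$, where $A$ is a convex combination of the mappings $I-S_i$, and $\theta=1-\prod_{j\le l}(1-b_{p,j})$ stays bounded away from $1$. The mapping $A$ is monotone on $H$ and $\frac12$-inverse strongly monotone on $W$. Lemma 5 and the Lipschitz continuity of the $S_i$ give
$$\|t_{p,l}-t\|^2\le\nu_p^2+Cd_p^{4/3}\nu_p^{2/3},\qquad d(t_{p,l})\le\|U_{p,l}s_p-U_{p,l}x_p\|\le Cd_p.\tag{15}$$

(i) Apply Lemma 5 to $F_l$ at the points $t_{p,l}$ and $t$. Here $\omega=o(\sqrt{d_p})$, so both error terms in (7) are $o(d_p)$. Since $P_W$ is nonexpansive and $R_lt=t$, we obtain $\|y_p-t\|^2\le\nu_p^2+o(d_p)$. By Lemma 7,
$$\langle Bx_p,x_p-t\rangle\ge\mu\|x_p-t\|^2+\langle Bt,x_p-t\rangle\ge\mu\nu_p^2-o(1).$$
Now (11) gives $\nu_{p+1}^2\le(1-2\mu a_p)\nu_p^2+o(a_p+d_p)$, and Lemma 3 applies.

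(ii) By (i), it suffices to prove boundedness. Lemma 5, (15) and $d_p\le\nu_p$ now give $\|y_p-t\|^2\le\nu_p^2+Cd_p^{4/3}\nu_p^{2/3}$. For large $p$ we have $\|(1-c_p)I-a_pG\|\le1-c_p-a_p\gamma$, so (9) implies
$$\nu_{p+1}\le(1-\mu a_p)\big(\nu_p^2+Cd_p^{4/3}\nu_p^{2/3}\big)^{1/2}+Ca_p(1+d_p).$$
Suppose that $K_p=\max\{1,\nu_1,\dots,\nu_p\}\to\infty$. Put $u_p=\nu_p^2/K_p^2\le1$ and $\hat d_p=d_p/K_p$. Since $K_p$ is nondecreasing and $\|h_p\|\le CK_p$, (10) shows that $\hat d_p$ satisfies (5). In particular $\hat d_p\to0$. Dividing the last display by $K_p$ and squaring, we find
$$u_{p+1}\le(1-\mu a_p)u_p+o(a_p+\hat d_p).$$
Lemma 3 gives $u_p\to0$. But $u_p=1$ infinitely often, a contradiction. ∎

We now identify the limit for smooth extensions. Let $V$ be the closed linear span of $W-W$, let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. Let $N=\sum_l\delta_l(I-\theta_lF_l)U_l$ be the mapping $T$ with its projections removed. Define
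$$J(x)=N'(x),\qquad\widetilde Bx=PBx+J(x)QBx.$$

**Theorem 11.** *Let all $S_l$ and $F_l$ be uniformly $C^1$, and let $\{s_p\}$ be bounded. Suppose that $\widetilde B$ is strongly monotone on $W$; if $W$ is compact or $\dim H<\infty$, strong monotonicity on $\mathcal F$ suffices. Then $s_p$ converges strongly to the unique $\tilde t\in\mathcal F$ with*
$$\langle J(\tilde t)B\tilde t,\ z-\tilde t\rangle\ge0\qquad\forall z\in\mathcal F.\tag{16}$$
*If $W$ lies in no closed hyperplane, then $\widetilde B=B$, the monotonicity assumption is automatic, and $\tilde t=t$.*

*Proof.* First we show that $\|J(x)P\|\le1$ for $x\in W$. The mapping $N$ is nonexpansive on $W$. For $w,w'\in W$, compare its values at $x+\tau(w-x)$ and $x+\tau(w'-x)$ and let $\tau\downarrow0$. This gives $\|J(x)(w-w')\|\le\|w-w'\|$. Since $W-W$ is convex and symmetric, the multiples of its elements are dense in $V$, and the claim follows.

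Fix $z\in\mathcal F$ and put $v_p=x_p-z$. The functions
$$\varphi_p(\tau)=\|v_p\|^2-\langle J(z+\tau v_p)v_p,v_p\rangle,\qquad0\le\tau\le1,$$
are nonnegative and equicontinuous. Their integrals equal $\|v_p\|^2-\langle Nx_p-Nz,v_p\rangle$. These tend to $0$, because $\operatorname{res}(x_p)\to0$ and $F_lz=F_lt$. Hence $\varphi_p(1)\to0$. As $\|PJ(x_p)^*\|\le1$,
$$\|PJ(x_p)^*v_p-v_p\|^2\le2\varphi_p(1)\to0.\tag{17}$$
The same argument for a constant sequence in $\mathcal F$ gives
$$PJ(x)^*(x-z)=x-z\qquad(x,z\in\mathcal F).\tag{18}$$
So $\langle J(x)Bx,z-x\rangle=\langle\widetilde Bx,z-x\rangle$ for $x,z\in\mathcal F$, and (16) means $\tilde t\in\mathrm{VI}(\widetilde B,\mathcal F)$.

Next we estimate $\|y_p-z\|$. Let $N_{p,l}=(I-\theta_lF_l)U_{p,l}$ and $N_l=(I-\theta_lF_l)U_l$. Since $W\subset z+V$, we have $\|P_Wu-P_Wu'\|\le\|P(u-u')\|$ for all $u,u'\in H$. Hence
$$\|y_p-z\|^2\le\sum_l\delta_l\|P(N_{p,l}s_p-N_{p,l}z)\|^2.$$
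The vector $N_{p,l}x_p-N_{p,l}z$ has norm at most $\|v_p\|$ and equals $v_p+o(1)$. By the uniform $C^1$ assumption,
$$N_{p,l}s_p-N_{p,l}x_p=N_l'(x_p)(s_p-x_p)+o(d_p).$$
Put $m_p=QJ(x_p)^*v_p$ and $n_p=Q(s_p-x_p)=Q(s_p-z)$. Expanding the squares and using (17), we get
$$\begin{aligned}\|y_p-z\|^2&\le\|v_p\|^2+2\langle J(x_p)^*v_p,s_p-x_p\rangle+o(d_p)\\&\le\|s_p-z\|^2+2\langle m_p,n_p\rangle+o(d_p).\end{aligned}$$

To absorb the extra term we use a perturbed Lyapunov function, a device from stochastic approximation [14]:
$$u_p=\|s_p-z\|^2+2\langle m_p,n_p\rangle.$$
By (10), $n_{p+1}=c_pn_p+a_pQh_p$. By Lemma 7, $m_{p+1}-m_p\to0$. Therefore
$$\langle m_{p+1},n_{p+1}\rangle=c_p\langle m_p,n_p\rangle-a_p\langle m_p,Bx_p\rangle+o(a_p+d_p).$$
Add twice this identity to (11) and insert the bound on $\|y_p-z\|^2$. Since $\langle Bx_p,v_p+m_p\rangle=\langle\widetilde Bx_p,v_p\rangle$, we obtain
$$u_{p+1}\le u_p-2a_p\langle\widetilde Bx_p,x_p-z\rangle+o(a_p+d_p).\tag{19}$$
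No monotonicity of $\widetilde B$ has been used so far.

Finally, let $\widetilde B$ be $\tilde\mu$-strongly monotone, and take $z=\tilde t$, which exists by Lemma 2(ii). Then
$$\langle\widetilde Bx_p,x_p-\tilde t\rangle\ge\tilde\mu\|x_p-\tilde t\|^2-o(1).$$
Under strong monotonicity on $W$, this holds because the weak cluster points of $\{x_p\}$ lie in $\mathcal F$. In the other cases, $\{x_p\}$ is relatively compact, and the inequality holds without error at each of its cluster points. Since $u_p=\|x_p-\tilde t\|^2+o(1)$, (19) and Lemma 3 give $s_p\to\tilde t$. If $W$ lies in no closed hyperplane, then $Q=0$. ∎

**Theorem 12.** *Let $W$ be compact and let all $S_l$ and $F_l$ be uniformly $C^1$. The following are equivalent:*

(i) *$s_p\to t$ for every $s_1$ and every $G,\zeta,g$ allowed in Algorithm 6;*

(ii) *$J(x)^*(x-z)=x-z$ for all $x,z\in\mathcal F$.*

*Proof.* The iterates are bounded by Lemma 7. If (ii) holds, then $\langle\widetilde Bx,x-z\rangle=\langle Bx,x-z\rangle$ for $x,z\in\mathcal F$. So $\widetilde B$ is strongly monotone on $\mathcal F$ and $\tilde t=t$. Theorem 11 gives (i).

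If (ii) fails, then by (18) there are $x,z\in\mathcal F$ with $m:=QJ(x)^*(x-z)\ne0$. Moving $x$ slightly towards $z$ if necessary, we may assume $x\ne0$. Choose a bounded self-adjoint $E$ with $Ex=m$. Let $\zeta=1$, $g\equiv x$ and $G=I+\eta E$, where $0<\eta<1/\|E\|$. Then $Bx=\eta m$ is orthogonal to $V$, so $t=x$.

If $s_p\to x$, then $\langle\widetilde Bx_p,x_p-z\rangle\to\eta\|m\|^2>0$. Summing (19) and using Lemma 3, we get $u_p\to-\infty$. This is impossible, so (i) fails. ∎

## 4. Numerical Example and Counterexamples

In this section $M=1$, and we drop the index $l$.

**Example 13** (two formulas for one mapping). Let $W$ be the probability simplex in $\mathbb R^3$. The mappings
$$S(x)=(x_2,x_1,x_3),\qquad\widehat S(x)=(x_2,x_1,1-x_1-x_2)$$
agree on $W$. Take $F=0$, $G=I$, $\zeta=\frac12$ and $g\equiv(\frac13,\frac13,\frac13)$, so that $t=(\frac13,\frac13,\frac13)$. Let $a_p=1/(p+1)$, $b_p=\frac12$, $c_p=0$ and $s_1=t$.

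With $S$ we get $y_p=t$ for all $p$. With $\widehat S$ we get $y_p=t-u_p(1,1,-2)$, where $u_1=0$ and $u_{p+1}=(1-a_p)u_p+a_p/12$. Hence $u_p=(1-1/p)/12$ and $s_p\to(\frac14,\frac14,\frac12)$.

| $p$ | $y_p$ computed with $\widehat S$ | $d(s_p)$ |
|---|---|---|
| 1 | (0.3333, 0.3333, 0.3333) | 0 |
| 2 | (0.2917, 0.2917, 0.4167) | 0.1443 |
| 10 | (0.2583, 0.2583, 0.4833) | 0.0289 |
| 100 | (0.2508, 0.2508, 0.4983) | 0.0029 |

Here $L=\|PJ\|=\sqrt{3/2}$, $r=\sqrt3/6$ and $\mu_L=1$. Both sides of (13) equal $\sqrt6/12$.

**Example 14** (Theorem 8 is sharp). Take any $L\ge1$, any constants $\gamma\le\Gamma,\zeta,\xi$ as in (b), and any sequences as in (c). Put $\kappa=\sqrt{L^2-1}$. Let $W=\mathbb R\times\{1\}\subset\mathbb R^2$, $S=I$, $\theta=1$ and $F(x,y)=(-\kappa(y-1),0)$. Then $\mathcal F=W$ and $T_ps=(\ell(s),1)$, where $\ell(x,y)=x+\kappa(y-1)$. So $T_p$ is $L$-Lipschitz. The matrix
$$G=\bar\gamma I-\frac\Delta L\begin{pmatrix}1&\kappa\\\kappa&-1\end{pmatrix}$$
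has eigenvalues $\gamma$ and $\Gamma$. For $\tau\in\mathbb R$, write $G(\tau,1)=(\zeta\alpha,\zeta-\beta)$ and put $g(s)=(\alpha+\xi(\ell(s)-\tau),1)$. Then $B(\tau,1)=(0,-\beta)$, so $t=(\tau,1)$ and $r=|\beta|$. By (10), the numbers $u_p=\ell(s_p)-\tau$ satisfy
$$u_{p+1}=(1-\mu_La_p)u_p+a_p\kappa\beta.$$

If $\mu_L>0$, then $s_p\to t+(\kappa\beta/\mu_L,0)$, and equality holds in (13). When $L>1$, we can choose $\tau$ with $\beta\ne0$ unless $G=\zeta I$.

If $\mu_L\le0$, then $L>1$ and $\Delta>0$, so we can take $\beta\ne0$. Starting from $s_1=t$, we get $|u_{p+1}|\ge\kappa|\beta|\sum_{j\le p}a_j\to\infty$.

In the next three examples $W$ has interior points. We take $H=E\times\mathbb R$ for a Hilbert space $E$, with $S=G=I$, $c_p=0$, $\zeta=\frac12$ and $g\equiv(0,2)$. After moving the origin to $(0,2)$, the iteration reads
$$y_p=P_W(s_p-\theta Fs_p),\qquad s_{p+1}=(1-a_p)y_p+a_p(0,-1).$$
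We use the new coordinates $(x,v)$ and write $v^-=\max\{-v,0\}$. In each example $(0,0)\in\mathcal F\subset\{v\ge0\}$, so $t=(0,0)$.

**Example 15** (a Lipschitz extension with no limit). Let $E=\mathbb C$, regarded as a real plane, $W=\{v\ge0\}$ and $\theta=1$. Put $F(x,v)=(-\phi(v^-),0)$, where $\phi(\lambda)=\lambda^{1+i}$ and $\phi(0)=0$. Then $F$ is Lipschitz and vanishes on $W$. For $a_p=1/(p+1)$ and $s_1=t$, we get $y_p=(u_p,0)$ with $u_{p+1}=(1-a_p)u_p+\phi(a_p)$. Hence
$$u_p=\frac1p\sum_{j=2}^pj^{-i}=\frac{p^{-i}}{1-i}+o(1).$$
The cluster points of $\{s_p\}$ fill a circle of radius $1/\sqrt2$ about $t$.

**Example 16** (the exponent $1/2$ fails in Theorem 10). Let $E=\mathbb R$, $W=[0,\frac14]\times[0,1]$, $\theta=\frac32$, and
$$F(x,v)=P_D(x,v)-(0,\sqrt{v^-}),\qquad D=\{(\alpha,\sigma):\sigma\ge0,\ \alpha\le-\sigma^2/2\}.$$
Then $F$ is monotone on $\mathbb R^2$, Hölder with exponent $\frac12$ on bounded sets, and $1$-inverse strongly monotone on $W$. For $x\ge0$ and $v\le0$, we have $P_D(x,v)=0$. For $x\ge0$ and $v>0$, we have $P_D(x,v)=(-\sigma^2/2,\sigma)$, where $v=\sigma(1+x+\sigma^2/2)$.

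Let $a_p\le1/100$ be nonincreasing, and let $s_1=y_1=(\frac14,0)$. Suppose that $y_p=(\frac14,0)$. Then
$$s_{p+1}=\big(\tfrac14(1-a_p),-a_p\big),\qquad y_{p+1}=\big(\tfrac14(1-a_p),\tfrac32\sqrt{a_p}-a_p\big).$$
So $s_{p+2}=(x,v)$ satisfies
$$\tfrac14-\tfrac12a_p\le x\le\tfrac14,\qquad\tfrac54\sqrt{a_p}\le v\le\tfrac32\sqrt{a_p}.$$
The corresponding $\sigma\le v$ satisfies $1+x+\sigma^2/2\le\frac32$. Hence $\sigma\ge\frac23v$ and $\frac34\sigma^2\ge\frac12a_p$. Therefore
$$y_{p+2}=P_W\big(x+\tfrac34\sigma^2,\ v-\tfrac32\sigma\big)=(\tfrac14,0).$$
By induction this holds for every odd $p$, and $s_p\to(\frac14,0)\ne t$.

**Example 17** ($C^\infty$ cannot replace uniformly $C^1$ in Theorem 11). Let $E=\ell^2$ with basis $e_0,e_1,\dots$. Take $W=\{v\ge0\}$, $\theta=1$ and $a_p=(p+1)^{-1/2}$. Put
$$u_p=e_0+\frac{e_1+\dots+e_p}{\sqrt p},\qquad z_p=((1-a_p)u_p,-a_p),\qquad k_p=u_{p+1}-(1-a_p)u_p.$$
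Then $\|k_p\|\le3a_p$. For $j>p$, the coordinates $p+1,\dots,j$ give
$$\|z_j-z_p\|\ge(1-a_j)\sqrt{1-p/j}>\tfrac25a_p.$$
So the closed balls with centers $z_p$ and radii $a_p/5$ are disjoint. They do not meet $W$, and they form a locally finite family because $\{z_p\}$ has no strong cluster point. Choose $\chi\in C^\infty(\mathbb R)$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and let
$$F(s)=-\sum_p\chi\big(25\|s-z_p\|^2/a_p^2\big)\,(k_p,0).$$
This mapping is $C^\infty$, has a bounded derivative, and vanishes on $W$. From $s_1=(u_1,0)$ we get $y_p=(u_p,0)$ and $s_{p+1}=z_p$. Thus $s_p\rightharpoonup(e_0,0)\ne t$, and the convergence is not strong.

## 5. Application

We apply Theorem 10 to the pseudocontractive problem considered in [6]. A mapping $K$ is a *pseudocontraction* if $I-K$ is monotone. It is *$k$-strict on $W$*, where $0\le k<1$, if $I-K$ is $\frac{1-k}2$-inverse strongly monotone on $W$.

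**Theorem 18.** *Let $S_l$ and $K_l$ be Lipschitz pseudocontractions of $H$. Suppose that $S_l$ maps $W$ nonexpansively into itself, that $K_l$ is $k_l$-strict on $W$, and that $\mathcal F=\bigcap_l(\operatorname{Fix}S_l\cap\operatorname{Fix}K_l)\ne\emptyset$. Take $F_l=I-K_l$ and $0<\theta_l<1-k_l$, with the other data as in Algorithm 6. Then $s_p$ converges strongly to the point of $\mathrm{VI}(G-\zeta g,\mathcal F)$.*

*Proof.* The mapping $F_l$ is constant on $\mathrm{VI}(F_l,W)$ and vanishes on its nonempty subset $\operatorname{Fix}K_l$. So these two sets coincide, and Theorem 10(ii) applies. ∎

For smooth gradient mappings, monotonicity outside $W$ is unnecessary, even when $W$ is a simplex.

**Theorem 19.** *In Algorithm 6, let $W\subset\mathbb R^n$ be compact, and let all $S_l$ and $F_l$ be gradients of $C^2$ functions on $\mathbb R^n$. Then $s_p\to t$.*

*Proof.* Let $x,z\in\mathcal F$ and $v=x-z$. On the segment $[x,z]$, each $S_l$ is the identity and each $F_l$ is constant. Hence $U_l'(x)v=v$ and $F_l'(x)v=0$. These matrices are symmetric, so
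$$J(x)^*v=\sum_l\delta_lU_l'(x)\big(I-\theta_lF_l'(x)\big)v=v.$$
Theorem 12 completes the proof. ∎

**Remark 20.** With $S_l=I$ and $F_l=\nabla f_l$, Theorem 19 gives the intended common minimizer of $f_1,\dots,f_M$ on $W$, although the $f_l$ may be nonconvex at the points where the algorithm evaluates their gradients. Example 13 shows that the gradient assumption cannot be dropped.

## References

[1] W. Takahashi and M. Toyoda, "Weak convergence theorems for nonexpansive mappings and monotone mappings," *Journal of Optimization Theory and Applications*, vol. 118, pp. 417–428, 2003.

[2] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Analysis*, vol. 61, pp. 341–350, 2005.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

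[4] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

[5] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[6] S. Husain and N. Singh, "An iterative method for finding common solution of the fixed point problem of a finite family of nonexpansive mappings and a finite family of variational inequality problems in Hilbert space," *Journal of Applied Mathematics*, 2019.

[7] L.-C. Ceng, Q. H. Ansari, and J.-C. Yao, "Some iterative methods for finding fixed points and for solving constrained convex minimization problems," *Nonlinear Analysis*, vol. 74, pp. 5286–5302, 2011.

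[8] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[9] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Mathematical Programming*, vol. 175, pp. 241–262, 2019.

[10] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[11] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics and Stochastics Reports*, vol. 35, pp. 31–62, 1991.

[12] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[13] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, 1980.

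[14] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition, Springer, 2003.
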